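# The Asymptotically Minimum Error of Many Noisy Sensors Monitoring the Same Gauss–Markov Process over Parallel Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work determines how accurately $N$ identical noisy sensors, each with a dedicated non-preemptive channel, can track the same stationary Ornstein–Uhlenbeck process as $N\to\infty$. We optimize over all causal sending, coding and estimation rules, with unlimited packet size and instantaneous feedback from the monitor. For exponential service, the minimum mean-square error is asymptotic to a constant times $(N\ln N)^{-1/4}$, and the constant is given by a convex variational problem. Independent sensors attain this limit with packets that carry a time stamp and one bit. If the sending times ignore the observations, as in every age-based policy, the minimum is an explicit constant times $N^{-1/4}$. If the monitor discards out-of-order packets, it is of order $N^{-1/6}(\ln N)^{-1/3}$. We prove the first two results, with the corresponding exponents and constants, for every service law that has a finite mean and power-law behavior at its smallest value.

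**Index Terms:** Age of information, remote estimation, parallel queues, event-triggered sampling.

## I. Introduction

Remote monitoring needs a current picture of a physical process, but updates take a random time to reach the monitor. The age of information (AoI) measures the resulting staleness by the time since the freshest delivered update was generated [1]. One way to reduce it is to let several sensors report the same process over separate channels.

Yang et al. [2] computed the average AoI of two parallel M/M/1/1 sensors whose monitor discards out-of-order updates. Chen et al. [3] treated any number of zero-wait sensors. Preemptive parallel servers were analyzed in [4], and a freeze/preempt policy for two servers in [5]. With $N$ independent zero-wait sensors and exponential service of rate $\mu$, the average AoI is
$$\int_0^\infty(1+\mu x)^Ne^{-N\mu x}\,dx\sim\frac1\mu\sqrt{\frac{\pi}{2N}}.$$
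For $N=2$, the integral is the value $5/(4\mu)$ found in [2].

A second line of research minimizes the estimation error itself. For one sensor and one random-delay channel, optimal samplers are known for the Wiener process [6] and the Ornstein–Uhlenbeck (OU) process [7]. The study in [8] schedules several different processes over parallel channels. Guo and Kostina [9] showed that event times and one-bit packets are optimal for one noiseless sensor under a bit-rate constraint. For several noisy observers, [10] studies causal tracking under rate constraints without queues, and [11] estimates a fixed parameter from event-triggered bits.

These works leave open the question behind the redundant architecture of [2]: how much accuracy do additional sensors provide, and how should they be operated? We answer it asymptotically for a stationary OU process and identical sensors with a fixed positive noise level. For exponential service, the results are as follows.

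1. Over all policies, the minimum error is asymptotic to a constant times $(N\ln N)^{-1/4}$. Feedback of other sensors' data and payloads longer than one bit do not improve the constant (Theorem 1).
2. Over policies whose sending times ignore the observations, it is asymptotic to an explicit constant times $N^{-1/4}$. Age-based sending therefore loses an unbounded factor, even if each packet carries the sensor's entire history (Theorem 2).
3. With the discarding rule of [2], it is of order $N^{-1/6}(\ln N)^{-1/3}$ (Theorem 3).

Theorems 1 and 2 also cover constant, shifted exponential, gamma and other service laws. To our knowledge, the optimal error of this system was not previously known even in order of magnitude.

The exponent has an informal explanation. About $N\varepsilon^2$ packets are both generated and delivered in the last $\varepsilon$ time units. A small age needs only one of them. Each contains a noisy observation of length about $\varepsilon$, so averaging them leaves variance $1/(N\varepsilon^3)$, while the process changes by variance $\varepsilon$. Balancing gives $\varepsilon=N^{-1/4}$. The logarithm appears because a sensor can inspect nearly $1/\varepsilon$ observation windows per packet and report an extreme one.

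Several ingredients have precedents. Sending only extreme observations is the idea of censoring sensors [12], and the logarithmic information in the position of a Gaussian extreme was used in [13]. Our converse is a van Trees argument for diffusions, as in [14]. It splits the information among sensors in the manner of the blackboard-protocol bounds in [15]. The duality between perturbations and linear filters follows the pattern of [16]. The new steps are a bound that charges all information, including that in silence and feedback, to recently stored packets, and a queueing policy that meets this bound with the exact constant.

Section II defines the model. Section III states and proves the results. Section IV evaluates the constants, and Section V concludes.

## II. System Model

The process $X$ is stationary, and sensor $i\in\{1,\dots,N\}$ observes $Y_i$ from time $0$, where
$$dX=-\theta X\,dt+\sqrt q\,dW,\qquad dY_i=X\,dt+\sigma\,dB_i .$$
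Here $\theta,q,\sigma>0$, and $W,B_1,\dots,B_N$ are independent standard Brownian motions, independent of $X(0)$.

Each sensor has its own channel and may send a packet whenever that channel is idle. Service cannot be interrupted. Service times are i.i.d. and independent of the signals, with distribution function $F$, $F(0)=0$, and mean $1/\mu<\infty$. We assume that, for some $d\ge0$, $\alpha\ge0$ and $c>0$,
$$F(x)=0\ \text{ for }x<d,\qquad G(x):=F(d+x)\sim c\,x^\alpha\ \text{ as }x\downarrow0. \tag{1}$$
Exponential service has $(d,\alpha,c)=(0,1,\mu)$. Constant service has $(d,\alpha,c)=(1/\mu,0,1)$. All these parameters stay fixed as $N\to\infty$.

A packet contains its sensor's index, its exact sending time (the *stamp*), and a payload in any standard Borel space. The *record* $R_t$ lists the packets stored by the monitor up to time $t$, with their delivery times. Unless stated otherwise, every delivered packet is stored.

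Let $U$ be a random seed, independent of the signals and service times. A *policy* specifies the sending times and payloads of sensor $i$ up to time $t$ as measurable functions of $U$, of $Y_i$ on $[0,t]$, of its own delivery times up to $t$, and of $R_t$. Thus the sensors see everything the monitor has stored, but have no other link to each other. The policy also specifies an estimate $\hat X(t)$, a measurable function of $(t,U,R_t)$.

Put $t'=t-d$ and write $\hat X(t)=e^{-\theta d}\tilde X(t)$. The record $R_t$ depends on the observations only up to $t'$. By the Markov property,
$$\mathbb E(X(t)-\hat X(t))^2=\frac{q(1-e^{-2\theta d})}{2\theta}+e^{-2\theta d}\,\mathbb E(X(t')-\tilde X(t))^2 .$$
No policy affects the first term, so we minimize
$$\mathcal E=\limsup_{T\to\infty}\frac1T\int_d^T\mathbb E(X(t')-\tilde X(t))^2\,dt .$$
When $d=0$, this is the usual time-average mean-square error. We consider three infima of $\mathcal E$.

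- $\mathcal E_N$ is the infimum over all policies.
- $\mathcal E_N^{\rm ag}$ is the infimum over *signal-agnostic* policies, whose sending times are functions of $U$ and the service times only. Payloads remain arbitrary. This class contains all centralized age-based schedules.
- $\mathcal E_N^{\rm dis}$ is the infimum over all policies for a *discarding* monitor, which stores a packet only if its stamp is strictly later than all previously stored stamps. This is the adoption rule of [2]. The monitor may still use every packet it has ever stored.

Throughout, $\nu=1/(\alpha+3)$. The symbol $\|\cdot\|$ denotes the $L^2[0,\infty)$ norm or the operator norm on that space. Constants $C$ may change from line to line, but do not depend on $N$, time, or the policy being bounded.

## III. Minimum Error of the Multi-Sensor System

We first derive an information bound that holds for every $N$. We then introduce the variational problem that gives the constant, and prove the three theorems.

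### A. An Information Bound for Parallel Sensors

Both lemmas in this subsection hold for either kind of monitor. Fix $0\le s_0\le t$. Let $\mathcal F$ be generated by $U$, all service times, the whole path of $X$, and all $B_i$ on $[0,s_0]$. Let $\omega_i$ denote the increments of $B_i$ after $s_0$.

**Lemma 1.** *The variables $\omega_1,\dots,\omega_N$ are conditionally independent given $\mathcal G=\mathcal F\vee\sigma(R_t)$.*

*Proof:* They are independent given $\mathcal F$. Reveal the record one storage instant at a time, and suppose they are independent given what has been revealed.

Freeze the record and let each sensor continue to follow its rule. Let $t_i$ be the next time at which sensor $i$ would have a packet stored, with $t_i=\infty$ if this does not happen by $t$. This time and the packet are functions of $\omega_i$ alone. The next actual storage instant is $x=\min_i t_i$. Reveal $x$ and the set $I$ of minimizers.

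If $x$ is one of the countably many atoms of the laws of the $t_i$, we are conditioning on a product event. Outside these atoms, ties have probability zero. On $I=\{i\}$ the joint measure is
$$\mathbb P(d\omega_i)\prod_{j\ne i}\mathbf 1\{t_j>t_i\}\,\mathbb P(d\omega_j),$$
which is a product measure given $t_i=x$.

Revealing the packets of the sensors in $I$ also preserves independence, since each depends on one $\omega_i$. Given the service times, the number of steps up to $t$ is bounded. ∎

Let $h$ be absolutely continuous on $[0,\infty)$, with $h(0)=1$, $h'\in L^2$, and $h=0$ on $[\ell,\infty)$. Define
$$I_0=\frac{\|h'-\theta h\|^2}{q},\qquad v=\frac{\|h\|^2}{\sigma^2},\qquad \xi_i(s,x)=\frac1\sigma\int_{s-\ell}^{s}h(x+s-r)\,dB_i(r).$$
Integration by parts gives a version of $\xi_i$ that is continuous in $(s,x)$, so it can be evaluated at random times.

**Lemma 2.** *For every policy and every $t'\ge2\ell$,*
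$$\mathbb E(X(t')-\tilde X(t))^2\ge\frac1{I_0+J(t)},\qquad J(t)=\mathbb E\sum_{(i,S)}\big[\xi_i(S,t'-S)^2+2v\big]. \tag{2}$$
*The sum runs over packets in $R_t$ with sensor index $i$ and stamp $S\in(t'-\ell,t']$. For a signal-agnostic policy, the bracket may be replaced by $\sigma^{-2}\int_{t'-S}^{\ell}h^2$.*

*Proof:* We may assume that $\tilde X(t)\in L^2$. Set $s_0=t'-\ell$ and $f(r)=h(t'-r)$, and let
$$\zeta_0=\frac1{\sqrt q}\int_{s_0}^{t'}(f'+\theta f)\,dW,\qquad \zeta_i=\frac1\sigma\int_{s_0}^{t'}f\,dB_i,\qquad \zeta=\zeta_0-\sum_{i=1}^N\zeta_i .$$

On $[s_0,t']$, add the drift $z(f'+\theta f)/\sqrt q$ to $W$ and the drift $-zf/\sigma$ to every $B_i$. This changes $X$ to $X+zf$ up to time $t'$. It leaves all observations up to $t'$ unchanged, and hence also $\tilde X(t)$. The Cameron–Martin formula gives
$$\mathbb E\big[\tilde X(t)\,e^{z\zeta-z^2\mathbb E\zeta^2/2}\big]=\mathbb E\tilde X(t).$$
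Differentiating at $z=0$ yields $\mathbb E[\tilde X(t)\zeta]=0$. Also,
$$\mathbb E[X(t')\zeta]=\int_{s_0}^{t'}e^{-\theta(t'-r)}(f'+\theta f)\,dr=1 .$$

The estimation error and $\zeta_0$ are $\mathcal G$-measurable. With $\hat\zeta_i=\mathbb E[\zeta_i\mid\mathcal G]$, we therefore have
$$1=\mathbb E\Big[(X(t')-\tilde X(t))\Big(\zeta_0-\sum_i\hat\zeta_i\Big)\Big].$$
Here $\mathbb E\zeta_0\hat\zeta_i=\mathbb E\zeta_0\zeta_i=0$. By Lemma 1, $\mathbb E\hat\zeta_i\hat\zeta_j=\mathbb E\zeta_i\zeta_j=0$ for $i\neq j$. By Cauchy–Schwarz, it remains to prove $\sum_i\mathbb E\hat\zeta_i^2\le J(t)$.

Fix $i$ and let $\mathcal F_i=\mathcal F\vee\sigma(\omega_j:j\ne i)$. Let $A$ be the event that $R_t$ contains a packet of sensor $i$ stamped after $s_0$. Let $S$ be the first such stamp, with $S=\infty$ on $A^c$.

A sensor cannot send while its packet is in service. Hence, given $\mathcal F_i$, whether a packet will belong to $R_t$ is determined when it is sent. Thus $S$ is a stopping time for the filtration generated by $\mathcal F_i$ and $B_i$. Optional stopping gives
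$$\mathbb E[\zeta_i^2\mathbf 1_A]\le\mathbb E\big[(\xi_i(S,t'-S)^2+v)\mathbf 1_A\big]. \tag{3}$$

On $A^c$, the record equals the one obtained if sensor $i$ sends nothing after $s_0$, and that record is $\mathcal F_i$-measurable. So $\mathcal G$ is contained in the $\sigma$-field that reveals whether $A$ occurs, everything on $A$, and only $\mathcal F_i$ on $A^c$. Put $\pi=\mathbb P(A\mid\mathcal F_i)$. Conditional Jensen gives, with $0/0=0$,
$$\mathbb E\hat\zeta_i^2\le\mathbb E[\zeta_i^2\mathbf 1_A]+\mathbb E\,\frac{\mathbb E[\zeta_i\mathbf 1_{A^c}\mid\mathcal F_i]^2}{1-\pi}.$$
Given $\mathcal F_i$, the variable $\zeta_i$ has mean $0$ and variance $v$. The last numerator is therefore a squared covariance, at most $v\pi(1-\pi)$. The last term is at most $v\,\mathbb P(A)$, and (3) now proves (2).

For a signal-agnostic policy, let $S_i$ be the larger of $s_0$ and the last stamp of sensor $i$ in $R_t$. It is $\mathcal F$-measurable. By induction over the stored packets, $R_t$ is determined by $\mathcal F$ and the paths $B_j$ up to $S_j$. Hence $\mathbb E\hat\zeta_i^2\le\sigma^{-2}\,\mathbb E\int_{t'-S_i}^\ell h^2$, which proves the last assertion. ∎

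By Jensen's inequality in time, Lemma 2 implies
$$\mathcal E\ge\frac1{I_0+\bar J},\qquad \bar J=\limsup_{T\to\infty}\frac1T\int_{d+2\ell}^TJ(t)\,dt. \tag{4}$$

### B. The Variational Constant

Let $\mathcal U$ be the set of compactly supported, absolutely continuous functions $u$ on $[0,\infty)$ with $u(0)=1$ and $u'\in L^2$. Define a weighted Hankel operator and a constant by
$$(H_u\varphi)(a)=a^{\alpha/2}\int_0^\infty u(a+s)\varphi(s)\,ds,\qquad \kappa_\alpha=\inf_{u\in\mathcal U}\big\{\|u'\|^2+\|H_u\|^2\big\}. \tag{5}$$
This problem is convex. Its dual will specify the sensors and the estimator.

Let $\mathcal C$ be the piecewise $C^1$, compactly supported functions on $[0,\infty)$. Write $\|w\|_\alpha^2=\int_0^\infty a^\alpha w(a)^2da$ and $\bar k(x)=\int_x^\infty k$.

A *design* is a finite family $(\beta_j,\varphi_j,w_j)$ with $\beta_j>0$, $\sum_j\beta_j=1$, $\varphi_j,w_j\in\mathcal C$ and $\|\varphi_j\|=1$, whose kernel
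$$k=\sum_j\beta_j\,(a^\alpha w_j)*\varphi_j$$
has integral $1$. Its *cost* is $\|\bar k\|^2+\sum_j\beta_j\|w_j\|_\alpha^2$.

**Lemma 3.** *We have $0<\kappa_\alpha<\infty$, and the infimum of the cost over all designs is $1/\kappa_\alpha$.*

*Proof:* Let $\mathcal K$ be the space of finite sums $k=\sum_j(a^\alpha w_j)*\varphi_j$ with $w_j,\varphi_j\in\mathcal C$. Give it the seminorm $\|k\|_*=\inf\sum_j\|w_j\|_\alpha\|\varphi_j\|$, where the infimum is over representations.

For a design, $\|k\|_*^2\le\sum_j\beta_j\|w_j\|_\alpha^2$. Conversely, in any representation we can normalize the $\varphi_j$, take $\beta_j\propto\|w_j\|_\alpha$, and replace $w_j$ by $w_j/\beta_j$. The second part of the cost then becomes $(\sum_j\|w_j\|_\alpha)^2$. So the infimum of the cost is
$$\gamma=\inf\Big\{\|\bar k\|^2+\|k\|_*^2:\ k\in\mathcal K,\ \int k=1\Big\}<\infty.$$

For $u(0)=1$, integration by parts and Fubini's theorem give
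$$\int k=\int ku-\langle u',\bar k\rangle,\qquad \int\big((a^\alpha w)*\varphi\big)u=\langle a^{\alpha/2}w,H_u\varphi\rangle. \tag{6}$$
Thus $|\int ku|\le\|H_u\|\|k\|_*$ for $u\in\mathcal U$, and Cauchy–Schwarz gives $\gamma\kappa_\alpha\ge1$. Both numbers are finite, so both are positive.

For the reverse inequality, the functional $(\bar k,k)\mapsto\int k$ has norm $\gamma^{-1/2}$ on a subspace of $L^2\oplus\mathcal K$. By the Hahn–Banach theorem, there are $g\in L^2$ and a linear functional $\Psi$ on $\mathcal K$ with
$$\int k=\langle g,\bar k\rangle+\Psi(k),\qquad \|g\|^2+\|\Psi\|^2\le1/\gamma .$$
Set $u(x)=1-\int_0^xg$. By (6), $\Psi(k)=\int ku$. Hence the kernel $a^{\alpha/2}u(a+s)$ defines an operator of norm at most $\|\Psi\|$.

To obtain compact support, put $u_L(x)=u(x)(1-x/L)^+$. The function $(1-|x|/L)^+$ is a characteristic function, so it is an average of functions $e^{\mathrm i\omega x}$. Multiplying an integral kernel by $e^{\mathrm i\omega(a+s)}$ does not change its operator norm. Hence $\|H_{u_L}\|\le\|\Psi\|$.

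Since $g\in L^2$, we have $u(x)=o(\sqrt x)$, and so
$$\|u_L'\|\le\|g\|+L^{-1}\|u\|_{L^2[0,L]}\longrightarrow\|g\| .$$
Therefore $\kappa_\alpha\le1/\gamma$. ∎

We also need a smoothing estimate. Suppose that kernels $k_\varepsilon$ have integral $1$, are supported in a fixed bounded interval, and converge to $k$ in $L^1$. Then
$$\mathbb E\Big(X(t')-\int k_\varepsilon(y)X(t'-\varepsilon y)\,dy\Big)^2=q\varepsilon\big(\|\bar k\|^2+o(1)\big). \tag{7}$$
Indeed, the difference equals $\int^{t'}\bar k_\varepsilon((t'-r)/\varepsilon)\,dX(r)$. Its Brownian part has variance $q\varepsilon\|\bar k_\varepsilon\|^2$, and its drift part has $L^2$ norm $O(\varepsilon)$.

### C. Minimum Error over All Policies

**Theorem 1.** *In the model of Section II, as $N\to\infty$,*
$$\mathcal E_N\sim\frac q{\kappa_\alpha}\left(\frac{\sigma^2}{2\nu\,q\mu c\,N\ln N}\right)^{\nu},\qquad \nu=\frac1{\alpha+3}. \tag{8}$$
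*The same asymptotics hold if payloads have one bit, the estimator is linear in these bits, and each sensor uses only its own observations, delivery times and private randomness.*

*Proof:* Put $\Lambda=2\nu\ln N$ and define $\varepsilon$ by
$$q\mu c\,N\Lambda\,\varepsilon^{\alpha+3}=\sigma^2 . \tag{9}$$
Then $\Lambda\sim2\ln(1/\varepsilon)$, and the claim is $\mathcal E_N\sim q\varepsilon/\kappa_\alpha$. Steps 1 and 2 prove the lower bound, with all error terms uniform over policies. Steps 3 and 4 prove the upper bound.

*Step 1: The information in one packet.* Fix $u\in\mathcal U$ supported in $[0,L]$. Apply (4) with $h(x)=u(x/\varepsilon)$ and $\ell=L\varepsilon$. Then
$$I_0=\frac{\|u'\|^2+o(1)}{q\varepsilon},\qquad v=\frac{\varepsilon\|u\|^2}{\sigma^2}.$$
Let $\tilde B_i(y)=\varepsilon^{-1/2}B_i(\varepsilon y)$. For $y\ge L$, define
$$z_i(y,a)=\int_{y-L}^yu(a+y-r)\,d\tilde B_i(r),\qquad V_i(y)^2=\int_0^La^\alpha z_i(y,a)^2\,da .$$
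Thus $\xi_i(\varepsilon y,\varepsilon a)=\sqrt\varepsilon\,z_i(y,a)/\sigma$.

A packet's service time is independent of its stamp $S$ and of $B_i$. Given these, it is delivered by time $S+d+x$ with probability $G(x)$. Integrating (2) in time and using (1), we obtain
$$\int_{d+2\ell}^TJ(t)\,dt\le(1+o(1))\,\frac{c\,\varepsilon^{\alpha+2}}{\sigma^2}\ \mathbb E\sum_{(i,S):\,\ell\le S\le T}\big[V_i(S/\varepsilon)^2+C\big], \tag{10}$$
where the sum now runs over all packets sent.

*Step 2: The gain from choosing the stamp.* Put $\lambda=\|H_u\|^2$. We can write
$$V_i(y)=\sup_{\|\psi\|=1}\int\psi(a)\,a^{\alpha/2}z_i(y,a)\,da .$$
Each integral is centered Gaussian with variance $\|H_u^*\psi\|^2\le\lambda$. Integration by parts gives
$$|z_i(y,a)|\le\|u'\|_{L^1}\sup_{0\le r\le L}|\tilde B_i(y)-\tilde B_i(y-r)| .$$
So the supremum of $V_i$ over a unit interval has a finite mean $C_1$, independent of $\varepsilon$.

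The Borell–TIS inequality [17, Thm. 2.1.1] states that the supremum of an almost surely bounded centered Gaussian process, with variances at most $\lambda$, exceeds its mean by $r$ with probability at most $e^{-r^2/(2\lambda)}$. Let $V^*$ be the supremum of $V_i(s/\varepsilon)$ as $s$ ranges over a unit interval. A union bound over at most $2/\varepsilon$ intervals gives
$$\mathbb P(V^*>r_\varepsilon+r)\le e^{-r^2/(2\lambda)},\qquad r_\varepsilon=C_1+\sqrt{2\lambda\ln(2/\varepsilon)} . \tag{11}$$

Let $n^*$ be the number of packets that sensor $i$ sends in the same unit interval. If $n^*>j$, then $j$ successive fresh service times sum to at most $1$. Hence $n^*$ has a geometric tail, uniformly over policies. By (11) and Cauchy–Schwarz,
$$\mathbb E\big[n^*(V^*)^2\big]\le r_\varepsilon^2\,\mathbb En^*+Cr_\varepsilon .$$
By the elementary renewal theorem, each sensor's expected long-run sending rate is at most $\mu$. Since $r_\varepsilon^2\sim\lambda\Lambda$, (9) and (10) give
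$$\bar J\le(1+o(1))\frac{N\mu c\,\varepsilon^{\alpha+2}\lambda\Lambda}{\sigma^2}=\frac{\|H_u\|^2+o(1)}{q\varepsilon}.$$
Substituting in (4) and then optimizing over $u$ proves $\liminf\mathcal E_N/(q\varepsilon)\ge1/\kappa_\alpha$.

*Step 3: A one-bit policy.* Fix a design whose functions vanish on $[L,\infty)$. Assign $N_j$ sensors to the pair $(\varphi_j,w_j)$, with $N_j/N\to\beta_j$. We omit $j$ when discussing one sensor. Set
$$\ell=L\varepsilon,\qquad p=\varepsilon(\ln N)^2,\qquad n=\Big\lceil\frac1{\varepsilon\ln N}\Big\rceil,\qquad\delta=n\ell .$$
Then $np\to\infty$ and $\delta\to0$. Define $\tau$ by $\mathbb P(|\mathcal N(0,1)|>\tau)=p$, and put $b=\sqrt{2/\pi}\,e^{-\tau^2/2}/p$. The Gaussian tail estimate gives $b^2\sim\tau^2\sim\Lambda$.

A sensor works in rounds. In a round starting at $a_0$, it computes
$$Z(s)=\frac1{\sigma\sqrt\varepsilon}\int_{s-\ell}^s\varphi\Big(\frac{s-r}\varepsilon\Big)dY_i(r),\qquad s=a_0+\ell,\ a_0+2\ell,\ \dots,\ a_0+n\ell .$$
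At the first of these times with $|Z(s)|>\tau$, it sends the sign of $Z(s)$. The next round starts at $a_0+\delta+D$, where $D$ is that packet's service time. If no packet was sent, $D$ is drawn privately from $F$. In both cases the channel is idle, and $D$ is known, when the next round starts.

Given $(X,B_i)$, each $D$ is a fresh draw from $F$. The round starts therefore form a renewal process *independent of $(X,B_i)$*. Give the first start the equilibrium delay distribution, so that the starts have constant intensity $\rho=(\delta+1/\mu)^{-1}\to\mu$.

Two stamps of one sensor differ by more than $\ell$. If $R_t$ contains a packet of sensor $i$ with stamp $S\in(t'-\ell,t']$, let $Q_i$ be its sign times $w((t'-S)/\varepsilon)$. Otherwise let $Q_i=0$. The estimator will be a deterministic multiple of $\sum_iQ_i$. Given $X$, the $Q_i$ are independent.

*Step 4: The error of this policy.* Take $t'\ge2$ and $N$ large. Given $X$ and the round start, the statistics in a round are independent $\mathcal N(m(s),1)$ variables, where
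$$m(s)=\frac{\sqrt\varepsilon}\sigma\int\varphi(y)X(s-\varepsilon y)\,dy .$$
Write $p_\pm(m)=\mathbb P(\mathcal N(m,1)>\tau)\pm\mathbb P(\mathcal N(m,1)<-\tau)$. Summing over the position of the first exceedance and integrating over the round start gives
$$\begin{aligned}
\mathbb E[Q_i\mid X]&=\rho\int_0^\ell w(x/\varepsilon)\,G(x)\,p_-(m(t'-x))\,\Sigma(x)\,dx,\\
\mathbb E[Q_i^2\mid X]&=\rho\int_0^\ell w(x/\varepsilon)^2\,G(x)\,p_+(m(t'-x))\,\Sigma(x)\,dx,
\end{aligned}\tag{12}$$
where
$$\Sigma(x)=\sum_{l=1}^n\ \prod_{r=1}^{l-1}\big(1-p_+(m(t'-x-r\ell))\big).$$

We have $p_+(0)=p$ and $p_-(0)=0$, and differentiation gives
$$p_+'(m)=pb\,e^{-m^2/2}\sinh(\tau m),\qquad p_-'(m)=pb\,e^{-m^2/2}\cosh(\tau m).$$
Consequently,
$$0\le\frac{p_+(m)}p-1\le C\tau^2m^2e^{\tau|m|},\qquad p_-(m)=pbm\big(1+O(\tau^2m^2e^{\tau|m|})\big). \tag{13}$$

Let $M=\sup_{[t'-2,t']}|X|$. Every mean in (12) satisfies $|m|\le C\sqrt\varepsilon M$. Since $\tau\sqrt\varepsilon\to0$, the relative errors in (13) are at most $\eta:=C\tau^2\varepsilon M^2e^M$.

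Put $\chi=1-(1-p)^n\to1$. Telescoping the products in $\Sigma$ gives
$$0\le\frac\chi p-\Sigma(x)\le p\eta\sum_{l\ge2}(l-1)(1-p)^{l-2}=\frac\eta p. \tag{14}$$

Define
$$g_\varepsilon(a)=\frac{G(\varepsilon a)}{c\,\varepsilon^\alpha},\qquad k_N=\sum_j\frac{N_j}N(g_\varepsilon w_j)*\varphi_j,\qquad A_N=\frac{N\rho\chi bc\,\varepsilon^{\alpha+3/2}}\sigma .$$
By (1) and bounded convergence, $k_N\to k$ in $L^1$, so $\int k_N\to1$. Use the estimator
$$\tilde X(t)=\frac{\sum_iQ_i}{A_N\int k_N}.$$
Equations (12)–(14) yield
$$\mathbb E[\tilde X(t)\mid X]=\frac{\int k_N(y)X(t'-\varepsilon y)\,dy}{\int k_N}+O\big(M(\eta+\eta^2)\big).$$
Since $M$ has Gaussian tails, the remainder has $L^2$ norm $O(\tau^2\varepsilon)=o(\sqrt\varepsilon)$. By (7),
$$\mathbb E\big(X(t')-\mathbb E[\tilde X(t)\mid X]\big)^2=q\varepsilon(\|\bar k\|^2+o(1)).$$

The same equations give $\mathbb EQ_i^2=\mu c\,\varepsilon^{\alpha+1}(\|w\|_\alpha^2+o(1))$. By conditional independence and (9),
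$$\mathbb E\operatorname{Var}(\tilde X(t)\mid X)\le\frac{(1+o(1))\,\sigma^2}{N\mu c\,b^2\varepsilon^{\alpha+2}}\sum_j\beta_j\|w_j\|_\alpha^2=q\varepsilon\Big(\sum_j\beta_j\|w_j\|_\alpha^2+o(1)\Big).$$
These estimates are uniform in $t'\ge2$. Their sum shows that $\limsup\mathcal E/(q\varepsilon)$ is at most the cost of the design. Lemma 3 completes the proof. ∎

### D. Signal-Agnostic Sending

When the sending times ignore the observations, the logarithm disappears and the operator norm in (5) is replaced by the Hilbert–Schmidt norm. The resulting problem has a closed-form solution.

**Theorem 2.** *In the model of Section II, as $N\to\infty$,*
$$\mathcal E_N^{\rm ag}\sim\frac q{\kappa^\circ_\alpha}\left(\frac{\sigma^2}{q\mu c\,N}\right)^\nu,\qquad \kappa_\alpha^\circ=\Big(\frac{\nu^2}{\alpha+1}\Big)^{\nu}\,\frac{\Gamma(1-\nu)}{\Gamma(1+\nu)}\ \ge\ \kappa_\alpha. \tag{15}$$
*Zero-wait sensors with independent random initial delays, each sending its observation history, attain these asymptotics.*

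*Proof:* Define $\varepsilon$ by (9) with $\Lambda=1$, and put $\Phi(y)=y^{\alpha+1}/(\alpha+1)$. Then $\int\Phi u^2=\|H_u\|_{\rm HS}^2\ge\|H_u\|^2$.

Let $u_*$ be the decaying solution of $u''=\Phi u$ with $u_*(0)=1$. It is a multiple of
$$\sqrt y\,K_\nu\!\Big(\frac{2\nu\,y^{1/(2\nu)}}{\sqrt{\alpha+1}}\Big),$$
where $K_\nu$ is the modified Bessel function. The series of $K_\nu$ at zero gives $-u_*'(0)=\kappa_\alpha^\circ$. Both $u_*$ and $u_*'$ decay faster than exponentially. Hence
$$\|u_*'\|^2+\int\Phi u_*^2=\kappa_\alpha^\circ,\qquad\int\Phi u_*=\kappa_\alpha^\circ. \tag{16}$$
Using smooth cutoffs of $u_*$ in (5) shows that $\kappa_\alpha\le\kappa^\circ_\alpha$.

For the lower bound, use the last assertion of Lemma 2 with $h(x)=u(x/\varepsilon)$. Each sent packet contributes to $\int J$ an expected amount of at most
$$\sigma^{-2}\int_0^\ell G(x)\int_x^\ell h(r)^2\,dr\,dx=(1+o(1))\,\frac{c\,\varepsilon^{\alpha+2}}{\sigma^2}\int\Phi u^2 .$$
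The total sending rate is at most $N\mu$. Thus (4) gives
$$\mathcal E_N^{\rm ag}\ge\frac{q\varepsilon}{\|u'\|^2+\int\Phi u^2+o(1)} .$$
Cutoffs of $u_*$ and (16) give the required lower bound.

For the upper bound, start each zero-wait sensor after an independent equilibrium delay, so that its stamps have intensity $\mu$. Let $\Delta_i$ be $t'$ minus its last stamp in $R_t$. With $D,D'$ independent service times and $x\le t'$,
$$\mathbb P(\Delta_i\le x)=\mu\int_0^x\mathbb P(D\le d+y<D+D')\,dy .$$
The integrand lies between $G(y)(1-F(y))$ and $G(y)$. Hence $\mathbb P(\Delta_i\le x)\sim\mu c\,\Phi(x)$ as $x\downarrow0$.

Fix $w\in\mathcal C$ supported in $[0,L]$, with $\int\Phi w=1$. Put $\ell=L\varepsilon$ and $k=\Phi w$. The monitor can compute
$$Q_i=\int_{t'-\ell}^{t'}w\Big(\frac{t'-r}\varepsilon\Big)\mathbf 1\{\Delta_i\le t'-r\}\,dY_i(r).$$
For deterministic kernels $k_N\to k$ in $L^1$, we have
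$$\begin{aligned}
\mathbb E[Q_i\mid X]&=\mu c\,\varepsilon^{\alpha+2}\int k_N(y)X(t'-\varepsilon y)\,dy,\\
\mathbb EQ_i^2&=\sigma^2\mu c\,\varepsilon^{\alpha+2}\Big(\int\Phi w^2+o(1)\Big)+O(\varepsilon^{\alpha+3}).
\end{aligned}$$
The last term comes from the drift of $Y_i$. Take $\tilde X(t)=\sum_iQ_i/(N\mu c\,\varepsilon^{\alpha+2}\int k_N)$. By (7) and independence given $X$, its error is at most
$$q\varepsilon\Big(\|\bar k\|^2+\int\Phi w^2+o(1)\Big).$$
Finally, take $w$ proportional to $u_*\mathbf 1_{[0,L)}$ and let $L\to\infty$. Then $\bar k\to-u_*'/\kappa_\alpha^\circ$ in $L^2$. By (16), $\|\bar k\|^2+\int\Phi w^2\to1/\kappa_\alpha^\circ$. ∎

### E. Discarding Out-of-Order Packets

Discarding stale packets leaves the AoI of a given schedule unchanged. With noisy sensors it changes the exponent of the error, however the sensors adapt to it.

**Theorem 3.** *In the model of Section II with exponential service,*
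$$\mathcal E_N^{\rm dis}=\Theta\big(N^{-1/6}(\ln N)^{-1/3}\big).$$

*Proof:* Here $t'=t$. Put $\varepsilon=(\sqrt N\ln N)^{-1/3}$.

*Lower bound.* Let $n_t$ count the packets in service whose stamps are later than every stored stamp. Each completes at rate $\mu$. When the $j$-th oldest completes, at least $j$ packets leave this set permanently. At most $N(1+\mu T)$ packets are sent by time $T$ in expectation, so
$$\mu\int_0^T\mathbb E\,\frac{n_t(n_t+1)}2\,dt\le N(1+\mu T).$$
Packets are stored at rate $\mu n_t$. By Cauchy–Schwarz, the long-run storage rate is at most $\mu\sqrt{2N}$ under every policy.

Fix any $u\in\mathcal U$, and use the notation of Steps 1 and 2 above with the weight $a^\alpha$ replaced by $1$. Integrating (2) gives
$$\int_{2\ell}^TJ(t)\,dt\le C\varepsilon^2\,\mathbb E\sum_{\substack{(i,S)\text{ stored by }T\\ S\ge\ell}}\big[V_i(S/\varepsilon)^2+1\big].$$
By (11), there is a constant $C_2$ such that $((V^*)^2-C_2\ln N)^+$ has $L^2$ norm at most $1/N$. Since $\mathbb E(n^*)^2\le C$, the excess over $C_2\ln N$, summed over the packets of all sensors, has mean at most $C$ per unit time. Hence
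$$\bar J\le C\varepsilon^2\sqrt N\ln N=C/\varepsilon .$$
Also $I_0\le C/\varepsilon$, so (4) gives $\mathcal E_N^{\rm dis}\ge\varepsilon/C$.

*Upper bound.* Form $g=\lfloor\varepsilon\sqrt N\rfloor$ groups of $\lfloor N/g\rfloor$ sensors. Divide time into slots of length $\delta=\varepsilon/g$, and assign the slots to the groups cyclically. At the start $s\ge\varepsilon$ of each of its slots, a sensor computes
$$Z(s)=\frac{Y_i(s)-Y_i(s-\varepsilon)}{\sigma\sqrt\varepsilon}.$$
It sends the sign if it is idle and $|Z(s)|>\tau$. Here $\tau$ and $b$ are defined as in Step 3, with $p=\varepsilon$. The windows of one sensor do not overlap.

Call a slot *successful* if a packet sent at its start is delivered within it. The first such packet is always stored. At time $t\ge2$, the monitor averages the signs of these first packets over the successful slots among the last $g$ completed slots. It multiplies the average by $\sigma/(b\sqrt\varepsilon)$, and uses $0$ if there is no successful slot.

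Condition on $X$, and suppose that $M=\sup_{[t-2,t]}|X|\le\ln N$. For large $N$, (13) gives
$$\varepsilon\le p_+\le2\varepsilon,\qquad p_-/p_+=bm\big(1+O(\varepsilon\ln^3N)\big).$$
A sensor is idle at $s$ if it has no exceedance in $[s-1,s)$ and any earlier packet finishes by $s$. This has probability at least $(1-2\varepsilon)^{1+1/\varepsilon}(1-e^{-\mu})$. So each sensor of the group sends and delivers within the slot with probability at least $\varepsilon\delta/C$, independently of the others.

Since $(N/g)\varepsilon\delta=N\delta^2\ge1$, each slot is successful with probability at least a constant $c_0>0$. The last $g$ slots belong to different groups and are conditionally independent. Thus at least $c_0g/2$ of them are successful, except with probability at most $e^{-g/C}$.

Given also all exceedance indicators and service times, the selected signs are independent, with means $p_-/p_+$. When there are at least $c_0g/2$ successes, the conditional variance of the estimate is at most $C/(b^2\varepsilon g)=O(\varepsilon)$. Its conditional mean differs from $X(t)$ by at most
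$$\sup_{t-3\varepsilon\le r\le t}|X(r)-X(t)|+O(\varepsilon\ln^4N),$$
which has mean square $O(\varepsilon)$.

The two exceptional events, $M>\ln N$ and too few successes, have probability smaller than every power of $1/N$. The estimate is bounded by $C/\sqrt\varepsilon$, so they contribute $o(\varepsilon)$. ∎

For the exponential channels of [2], Theorems 1 and 2 take the following form.

**Corollary 1.** *With exponential service of rate $\mu$,*
$$\mathcal E_N\sim\frac1{\kappa_1}\left(\frac{2q^3\sigma^2}{\mu^2N\ln N}\right)^{1/4},\qquad \mathcal E_N^{\rm ag}\sim\frac{\Gamma(1/4)}{2^{3/4}\,\Gamma(3/4)}\left(\frac{q^3\sigma^2}{\mu^2N}\right)^{1/4},$$
*where*
$$\frac{\Gamma(1/4)}{2^{3/4}\,\Gamma(3/4)}\le\frac1{\kappa_1}\le\frac{11}4\Big(\frac2{11}\Big)^{1/4}. \tag{17}$$

*Proof:* Put $\alpha=1$ and $c=\mu$ in (8) and (15). Only the upper bound in (17) remains. For $r>0$, take
$$\varphi(s)=\sqrt{2/r}\,e^{-s/r},\qquad w(a)=\frac{e^{-a/r}}{r^2\sqrt{2r}} .$$
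Then $(aw)*\varphi$ is the gamma density with shape $3$ and scale $r$. Truncating and renormalizing gives designs whose costs tend to
$$\frac{33r}{16}+\frac1{8r^3}.$$
Choose $r^4=2/11$ and apply Lemma 3. ∎

## IV. Numerical Results

The values in this section are evaluations of the formulas above; they are not simulations.

Inequality (17) gives $1.759<1/\kappa_1<1.796$. Thus, for exponential service, a single truncated exponential filter at every sensor comes within $2.1\%$ of the optimal leading constant.

Table I compares the rates. Its last column is the asymptotic factor by which $N$ must grow to halve the quantity.

**Table I. Exponential service and fixed sensor noise**

| Quantity | Order in $N$ | Factor needed to halve it |
|---|---|---|
| Average AoI, zero-wait | $N^{-1/2}$ | 4 |
| Error, all policies | $(N\ln N)^{-1/4}$ | 16 |
| Error, signal-agnostic sending | $N^{-1/4}$ | 16 |
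| Error, discarding monitor | $N^{-1/6}(\ln N)^{-1/3}$ | 64 |

The gain from signal-dependent sending is unbounded but grows slowly. The ratio of the two leading terms in Corollary 1 is between $0.979$ and $1$ times $(\tfrac12\ln N)^{1/4}$, which is about $1.45$ at $N=10^4$.

The loss from discarding is polynomial in $N$. For large $N$, zero-wait sensors with a monitor that stores every packet outperform every policy with a discarding monitor.

## V. Conclusion

We found the exact first-order asymptotics of the minimum error in tracking a stationary OU process with many identical noisy sensors over parallel non-preemptive channels satisfying (1). Independent sensors attain the limit by waiting briefly for an extreme filtered observation and sending its sign with a time stamp. Age-based sending loses an unbounded factor. For exponential service, discarding out-of-order packets loses a power of $N$.

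The results are asymptotic, and we have not bounded their rate of convergence. The optimum for small $N$, a closed form for $\kappa_\alpha$, and the constant in Theorem 3 remain open.
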